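# A short proof of the stability results for load jamming in a rotor on isotropic supports, with a correction for the fastest mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced rotor on isotropic supports carries one pendulum, ball or roller. The dimensionless support damping b and load damping β are positive, and the mass parameter satisfies 0 < ε < 1. Apart from at most two fold values of the rotor speed, the load has one or three jamming speeds. We give short exact proofs that:

- a unique jamming mode is globally asymptotically stable;
- of three modes, the slowest is asymptotically stable and the middle one is unstable;
- the fastest of three is asymptotically stable if β ≤ (1 − 2ε)b.

The source paper asserts the last statement without a restriction, and in that form it is false. For every ratio β/b > 1 there are counterexamples with b, β and ε arbitrarily small.

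## 1. Introduction

A load that moves freely inside a rotor may fail to reach the rotor's speed and jam at a lower one. This form of the Sommerfeld effect is proposed in [1] as a way to excite vibration. To use it, one must know which jamming modes are stable.

For the flat model with one load, we derive the number of modes, their local stability and the global stability of a unique mode from one function N. It gives the rotor speed in terms of the load speed.

## 2. Literature review and problem statement

The closest work is [1]. Its main result, stated in its Conclusions 1 and 2, has three parts.

- **(A)** Without support damping, the load rotates with the rotor. With damping, it lags behind and has one or three possible speeds.
- **(B)** A unique jamming mode is globally asymptotically stable.
- **(C)** Of three modes, the middle one is unstable and the outer two are asymptotically stable.

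The model, the frequency equation and the function N are due to [1]. That paper counts the modes by Descartes' rule, graphs and series expansions. It obtains the instability of the middle mode from the constant term of the characteristic quintic. The other Routh–Hurwitz conditions, and all of (B), are checked numerically for b = 0.1, β = ε = 0.01. We know of no earlier complete proof of (B) or of the stability assertions in (C).

Slope conditions for stability are classical in the averaged theory of limited power supply [2]. Numerical continuation for a related cart model shows that folds are not the only way to lose stability [3]. It is also classical that rotating damping can destabilize a rotor above resonance; see [4]. This mechanism underlies our counterexample.

Our Lyapunov function is built by spectral factorization and integration by parts, a method of Brockett and Willems [5, 6]. Our local argument is of Nyquist type. The contribution here is to show that both reduce to properties of N.

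## 3. The aim and objectives of the study

The aim is to prove (A)–(C), as far as they are true, without series expansions for the roots, Hurwitz determinants or simulation. The tasks are:

- to count the steady modes;
- to prove (B) for all admissible parameters;
- to prove (C) for the slowest and middle modes without restriction, and for the fastest mode when β ≤ (1 − 2ε)b;
- to show that the fastest mode needs a restriction.

## 4. Methods for studying the steady modes

Besides the argument principle, we use three textbook facts about smooth autonomous systems [7].

1. An equilibrium is asymptotically stable if all eigenvalues of the linearization have negative real part. It is unstable if one has positive real part.
2. An equilibrium is stable if it is a strict minimum of a smooth function V that does not increase along solutions.
3. If V does not increase along solutions, a bounded forward orbit approaches its limit set, which is invariant and on which V is constant.

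No result of [1] is used, apart from its equations of motion.

## 5. Load jamming modes and their stability

### 5.1. Mechanical-mathematical model of the system

Let z ∈ ℂ be the displacement of the rotor, θ the angle of the load, and n > 0 the rotor speed. Put w = e^{iθ}. In fixed axes, the dimensionless equations are

$$
\ddot z+b\dot z+z+\varepsilon\ddot w=0,\qquad
\ddot\theta+\beta(\dot\theta-n)+\operatorname{Im}(\bar w\ddot z)=0. \tag{1}
$$

The substitution z = (u + iv)e^{iνt}, θ = νt + α turns them into equations (2) of [1]. The bound 0 < ε < 1 holds for every physical load. Unless stated otherwise, b, β > 0.

Since ε < 1, equations (1) can be solved for the accelerations. By rotational symmetry they define a smooth autonomous system for

$$X=(\bar wz,\ \bar w\dot z,\ \dot\theta)\in\mathbb C^2\times\mathbb R .$$

A *mode* is an equilibrium of this system, that is, a one-parameter family of steady rotations differing only in phase. As in [1], stability refers to the whole family.

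We write

$$
\chi=\varepsilon b/\beta,\qquad \sigma=\beta/b,\qquad a=1+\chi,\qquad k=2-b^2,
$$

$$
q(s)=s^2+bs+1,\qquad H(s)=s^4/q(s),
$$

$$
D(x)=|q(ix)|^2=x^4-kx^2+1,\qquad N(x)=x+\chi x^5/D(x).
$$

The function N is odd, and N(x) > x for x > 0. For real x ≠ 0, the definitions give

$$
\varepsilon H(ix)=\bigl(N(x)-x\bigr)\bigl[\sigma(1/x-x)-i\beta\bigr]. \tag{2}
$$

### 5.2. Finding the modes and their number

Substituting θ = νt and z = Ze^{iνt} in (1) gives

$$
q(i\nu)Z=\varepsilon\nu^2,\qquad \beta(\nu-n)=\nu^2\operatorname{Im}Z .
$$

If b = 0, then ν² ≠ 1 and Z is real. Hence ν = n and Z = εn²/(1 − n²), which is synchronous rotation.

If b > 0, then by (2) these equations reduce to

$$N(\nu)=n. \tag{3}$$

Each root determines one mode and lies in (0, n). To count the roots, put r = x² and differentiate:

$$
\frac{D(x)^2}{x^4}\,N'(x)=\Bigl(r+\frac1r-k\Bigr)^2+\chi\,(r^2-3kr+5).
$$

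The right side is strictly convex in r > 0, because r + 1/r − k is positive and convex. It is positive for r ≤ 1 and for r ≥ 5, because r² − 3kr + 5 > (r − 1)(r − 5).

Thus N is either strictly increasing, or has exactly two positive critical points, both in (1, √5). In the second case they are a maximum, with value n₃, followed by a minimum, with value n₁ > 1.

**Result 1.** *If N is increasing, there is one mode for every n. Otherwise there is one mode for n ∉ [n₁, n₃], and there are three modes ν₁ < ν₂ < ν₃ for n₁ < n < n₃. The signs of N′ at these three are +, −, +. Two of them merge at n₁ and at n₃.*

The remaining characteristic speed of [1] is n₂ = N(1) = 1 + χ/b². Since N increases on [0, 1], the slowest mode passes through ν = 1 at n₂. If b is so small that χ/b² ≥ 2 + 4χ, then N(3) < 3 + 4χ ≤ N(1). The folds then exist, and 1 < n₁ < n₂ < n₃.

### 5.3. Global stability of a unique mode

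Suppose that (3) has only one root ν, and let X\* be its mode. Then

$$(x-\nu)\bigl(N(x)-n\bigr)>0\qquad\text{for all real }x\ne\nu. \tag{4}$$

We turn this inequality into a Lyapunov function.

#### 5.3.1. Boundedness of motions

Let ∂ = d/dt, and define

$$y=w+z/\varepsilon-b\bigl[\dot w+(\dot z+bz)/\varepsilon\bigr].$$

By (1), the bracket has derivative −z/ε. Hence ẏ equals the bracket, and z = −εÿ. Equations (1) become

$$
q(\partial)y=w,\qquad \ddot\theta+\beta(\dot\theta-n)=\varepsilon\operatorname{Im}(\bar w\,\partial^4y). \tag{5}
$$

The first is a damped oscillator with bounded forcing, so y, ẏ and ÿ are bounded for t ≥ 0. It also gives $\partial^4y=\ddot w-b\dot w+(b^2-1)\ddot y+b\dot y$. By the second equation,

$$(1-\varepsilon)\ddot\theta+(\beta+\varepsilon b)\dot\theta$$

is therefore bounded, and so $\dot\theta$ is bounded. So are $z=-\varepsilon\ddot y$ and $\dot z=-\varepsilon(\dot w-b\ddot y-\dot y)$. Every solution X(t) thus exists and is bounded for t ≥ 0.

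#### 5.3.2. The Lyapunov function

Put

$$A(s)=(s-i\nu)q(s),\qquad B(s)=\beta(s-in)q(s)-\varepsilon s^4 .$$

By (5), $A(\partial)y=i(\dot\theta-\nu)w$ and $\operatorname{Im}(\bar wB(\partial)y)=-\ddot\theta$. Therefore

$$
\frac{d}{dt}\,\frac{(\dot\theta-\nu)^2}{2}=-\operatorname{Re}\Bigl(\overline{A(\partial)y}\;B(\partial)y\Bigr). \tag{6}
$$

For real x,

$$
\operatorname{Re}\Bigl(\overline{A(ix)}\,B(ix)\Bigr)=\beta D(x)\,(x-\nu)\bigl(N(x)-n\bigr).
$$

By (4), this real polynomial is positive except at ν. Select half of the copies of the root ν, and from each conjugate pair select the root with negative imaginary part. This writes the polynomial as |G(ix)|², where each zero of the polynomial G either equals iν or has positive real part.

Now consider any form $\sum c_{jl}\,\overline{\partial^jy}\,\partial^ly$ with constant coefficients. Integration by parts replaces $\overline{\partial^jy}\,\partial^ly$ by $(-1)^j\bar y\,\partial^{j+l}y$, up to the derivative of another such form. So if $\sum c_{jl}(-ix)^j(ix)^l$ vanishes identically, the form is a derivative. In particular,

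$$\operatorname{Re}\Bigl(\overline{A(\partial)y}\;B(\partial)y\Bigr)-|G(\partial)y|^2=\dot W$$

for some real form W. The quantity $\bar wy$ is a smooth function of X, and by induction so is each $\bar w\,\partial^jy$. Hence W is a smooth function of X. By (6),

$$
V=\tfrac12(\dot\theta-\nu)^2+W\qquad\text{satisfies}\qquad \dot V=-|G(\partial)y|^2 . \tag{7}
$$

If V is constant along a forward orbit, then G(∂)y = 0. The only solutions of this equation that are bounded for t ≥ 0 are the multiples of e^{iνt}. By (5), the orbit is then X\*.

The invariance principle now shows that every orbit tends to X\*. Along any other orbit V is nonincreasing and nonconstant, so V(X) > V(X\*) for X ≠ X\*. Thus X\* is also stable.

**Result 2.** *A unique mode is globally asymptotically stable.*

### 5.4. Stability of coexisting modes

#### 5.4.1. Characteristic equation

Let ν be any root of (3). Put θ = νt + ψ and z = (Z + ζ)e^{iνt}. Since ν²Z = εH(iν), the linearization of (1) is

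$$
q(\partial+i\nu)\zeta+i\varepsilon(\partial+i\nu)^2\psi=0,
$$

$$
\ddot\psi+\beta\dot\psi+\varepsilon\psi\operatorname{Re}H(i\nu)+\operatorname{Im}\bigl[(\partial+i\nu)^2\zeta\bigr]=0 .
$$

Eliminating ζ and $\bar\zeta$ shows that the characteristic determinant is q(λ + iν)q(λ − iν)Δ(λ), where

$$
\Delta(\lambda)=\lambda^2+\beta\lambda-\frac\varepsilon2\bigl[H(\lambda+i\nu)+H(\lambda-i\nu)\bigr]+\varepsilon\operatorname{Re}H(i\nu). \tag{8}
$$

Passing to X removes one factor λ, which corresponds to the phase. The zeros of q have negative real parts. Hence the eigenvalues of the mode in Re λ ≥ 0 are exactly the zeros there of

$$K(\lambda)=\Delta(\lambda)/\lambda .$$

This function is analytic in that half-plane, is real on the real axis, and equals (1 − ε)λ + O(1) at infinity. By (2),

$$
\operatorname{Re}K(i\omega)=\beta\,\frac{N(\nu+\omega)-N(\nu-\omega)}{2\omega},\qquad K(0)=\beta N'(\nu). \tag{9}
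$$

If N′(ν) < 0, then K has a positive zero. **The middle mode is therefore unstable.**

If N′(ν) > 0, the following condition is sufficient for asymptotic stability:

$$
\operatorname{Im}K(i\omega)>0\quad\text{whenever }\omega>0\text{ and }N(\nu+\omega)=N(\nu-\omega). \tag{10}
$$

Indeed, by (9) and (10) the curve K(iω), ω ≥ 0, starts on the positive real axis and avoids the ray −i[0, ∞). Its argument therefore goes from 0 to π/2. Around a large right half-disc, the argument of K changes by π + o(1) on the arc and by −π + o(1) on the diameter. So K has no zeros in Re λ ≥ 0.

#### 5.4.2. The slowest mode

Take ω as in (10). Put x± = ν ± ω and c = N(x₊) = N(x₋). Since N(x) has the sign of x, we have 0 < x₋ < x₊ < c. Both points satisfy

$$x^2+x^{-2}-k=\chi x^3/(c-x).$$

The right side increases on (0, c). Thus x₊² + x₊⁻² > x₋² + x₋⁻², which means x₊x₋ > 1. With p = 1/(x₊x₋) = 1/(ν² − ω²), we obtain

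$$\nu^{-2}<p<1,\qquad\text{and in particular }\nu>1. \tag{11}$$

By (2) and (8),

$$
\omega\operatorname{Im}K(i\omega)=\omega^2+\frac\sigma2\sum_\pm(c-x_\pm)\Bigl(\frac1{x_\pm}-x_\pm\Bigr)-\sigma(n-\nu)\Bigl(\frac1\nu-\nu\Bigr).
$$

This simplifies to

$$
\omega\operatorname{Im}K(i\omega)=\omega^2\Bigl(1+\sigma+\frac{\sigma cp}{\nu}\Bigr)+\sigma(n-c)\,\frac{\nu^2-1}{\nu}. \tag{12}
$$

If ν is the smallest root of (3), then c = N(x₋) < n. Both terms of (12) are then positive, so (10) holds. **The slowest of three modes is asymptotically stable.**

#### 5.4.3. The fastest mode

Formulas (11) and (12) hold for any root ν. For the fastest mode we need an upper bound on c − n. The polynomial

$$D(x)\bigl(N(x)-c\bigr)=ax^5-cx^4-kx^3+ckx^2+x-c$$

vanishes at x±, so it equals (x² − 2νx + 1/p)C(x) for a cubic C. Its two highest and two lowest coefficients give

$$C(x)=ax^3+(2a\nu-c)x^2+(p-2\nu cp^2)x-cp .$$

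Put L = aν². By (11), Lp > 1. The coefficient of x³ gives

$$2\nu c(1-p^2)=a(3\nu^2+\omega^2)-k-p>3L-2-p>L(3+p)(1-p).$$

Since (3 + p)(1 + p + 2p²) = 2(1 + p)³ + (1 − p)², it follows that

$$\nu c(1+p+2p^2)>L(1+p)^2 .$$

Using also p < Lp² and ν²p > 1, we get

$$
C(\nu)-cp(\nu^2-1)=\nu\bigl[3L+p-\nu c(1+p+2p^2)\bigr]<2\nu L(1-p)<2a\nu(\nu^2-1).
$$

At x = ν the factorization reads (c − n)D(ν) = ω²C(ν). As D(ν) > (ν² − 1)², this yields

$$(c-n)(\nu^2-1)<\omega^2(cp+2a\nu).$$

Substitute this in (12) and use aσ = σ + ε:

$$\operatorname{Im}K(i\omega)>\omega\,(1-\sigma-2\varepsilon).$$

Condition (10) therefore holds when σ ≤ 1 − 2ε.

**Result 3.** *Of three modes, ν₁ is always asymptotically stable and ν₂ is always unstable. The mode ν₃ is asymptotically stable if β ≤ (1 − 2ε)b.*

### 5.5. The need for a restriction on the fastest mode

Fix σ > 1 and μ ∈ (1, σ). Take ν > 1 close to 1, and set

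$$\varepsilon=\mu(\nu^2-1)^3/4,\qquad \beta=\sigma b,\qquad n=N(\nu).$$

Now let b → 0, so that χ = ε/σ stays fixed. Then n stays bounded, N(1) → ∞, and

$$N'(\nu)\to1-\frac{\mu}{\sigma}\cdot\frac{\nu^4(5-\nu^2)}4 .$$

This limit is positive when ν is close enough to 1. For small b, equation (3) therefore has a root in (0, 1) and a root in (1, ν). So ν is the fastest of three modes.

At b = β = 0 we have H(s) = s² − 1 + 1/(s² + 1), and (8) gives

$$\Delta(\lambda)=\Bigl[1-\varepsilon-\frac{\mu(3\nu^2+1)}4\Bigr]\lambda^2+O(\lambda^4).$$

The bracket is negative, so Δ(λ₀) < 0 for some λ₀ > 0. By continuity this persists for small b > 0. Since Δ(λ) → +∞ as λ → +∞, the mode has a positive eigenvalue.

**Result 4.** *For every ratio β/b > 1 there are arbitrarily small b, β, ε and χ, and a rotor speed n, for which the fastest of three modes is unstable.*

For an example that can be checked by hand, interchange the two damping values used in [1]. Take b = 0.01, β = 0.1, ε = 0.01 and n = N(1.1) ≈ 1.1364. Then N(1) = 11 and N(1.08) ≈ 1.1328 < n, so ν₃ = 1.1. Formula (8) gives

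$$\Delta(0.1)\approx0.02-0.01\,(-4.291+6.953)\approx-0.0066<0 .$$

This mode has a real eigenvalue greater than 0.1.

## 6. Discussion of the results

Three observations carry the proof. One convex function counts the modes. The sign condition (4) supplies the Lyapunov function (7). Identities (9) and (12) decide local stability without expanding the characteristic polynomial. They replace the graphs, root expansions, Hurwitz determinants and simulations used for these purposes in [1].

Statements (A) and (B), and the parts of (C) on the slowest and middle modes, are obtained with no smallness assumption. The unrestricted claim about the fastest mode is false by Result 4, even for small parameters.

Our replacement condition β/b ≤ 1 − 2ε covers the experiment of [1], where β/b = 0.1 and ε = 0.01. It is sharp in the limit ε → 0, in the sense that the constant 1 cannot be increased. We do not claim that it is necessary at a given ε.

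We do not classify the double roots at n = n₁ and n = n₃, estimate the regions of attraction of coexisting modes, or rederive the approximation formulas of [1].

## 7. Conclusions

Results 1–4 give the following theorem for system (1), with b, β, n > 0 and 0 < ε < 1.

1. The modes correspond to the roots of N(ν) = n, and in each of them the load lags behind the rotor. Apart from at most two fold values of n, there are one or three modes. If instead b = 0, every mode is synchronous.
2. A unique mode is globally asymptotically stable.
3. Of three modes, the slowest is asymptotically stable and the middle one is unstable.
4. The fastest of three modes is asymptotically stable if β ≤ (1 − 2ε)b. For each ratio β/b > 1 it is unstable for some values of the other parameters.

## References

1. The source paper, on the steady motion modes of a balanced rotor on isotropic supports carrying one pendulum, ball or roller. See its Sections 5.1–5.5 and 7. The text available to us omits the title and the authors' names.
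2. Kononenko, V. O. (1969). *Vibrating Systems with a Limited Power Supply*. London: Iliffe.
3. Clerkin, E., Sampaio, R. (2017). A bifurcation and symmetry discussion of the Sommerfeld effect. arXiv:1711.01302.
4. Kirillov, O. N., Verhulst, F. (2009). Paradoxes of dissipation-induced destabilization or who opened Whitney's umbrella? arXiv:0906.1650.
5. Brockett, R. W., Willems, J. L. (1965). Frequency domain stability criteria, Parts I and II. *IEEE Transactions on Automatic Control*, 10.
6. Willems, J. C., Trentelman, H. L. (1998). On quadratic differential forms. *SIAM Journal on Control and Optimization*, 36 (5), 1703–1749.
7. Khalil, H. K. (2002). *Nonlinear Systems*, 3rd ed., Chapter 4. Prentice Hall.
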